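# THE APPROXIMABILITY OF NETWORK SYNCHRONIZATION WITH PIECEWISE LINEAR PERIODIC LOSSES

Claude

*Autonomous unpublished manuscript*

In periodic network synchronization, each of the $n$ nodes of a graph is assigned a point of a circle, and each arc pays a loss determined by the difference between its ends. We consider continuous piecewise linear losses with rational data and minimum zero, where every arc carries a weighted translate of a function from a fixed finite family. We determine the families for which the problem can be approximated. If each nonzero function in the family has finitely many zeros, equally spaced around the circle, then a randomized polynomial algorithm attains the ratio $O(\sqrt{\log n})$ in general and a constant ratio on planar networks. The constants depend on the family. For every other family it is NP-hard to decide whether the optimum is zero, even on planar networks. When each loss has a single zero, the arcs may carry unrelated functions, and the ratio is then linear in a parameter that measures their shape.

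This paper concerns performance guarantees for *network synchronization*. We are given a directed graph $G=(N,A)$ and, for each arc $e=(i,j)$, a loss function $f_e$. All the functions have the same period. We look for potentials $u_i$, $i\in N$, that minimize $\sum_e f_e(u_j-u_i)$. The model arises in setting the offsets of traffic signals (Gartner et al. 1975), in periodic scheduling (Serafini and Ukovich 1989), and in estimating angles from measured differences (Singer 2011).

Hassin (1996) characterized the local optima of this problem in terms of cuts, and computed them for piecewise linear losses by a dual network flow method. He pointed out that the method carries no guarantee. Indeed, take a directed cycle on $n\ge 3$ nodes, with the distance from the offset to the nearest integer as the loss. The solution $u_i=i/n$ has no improving cut and costs 1, while the optimum is 0. Hassin's experiments succeeded on traffic data and were disappointing on an encoding of the traveling salesman problem, and he concluded that much depends on the kind of loss. Two questions remain. Which loss functions allow an efficient algorithm with a guarantee, and how good can the guarantee be?

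The guarantees we know of are of three kinds. The first concerns maximization. Makarychev and Newman (2011) obtain the ratio 0.854 for the complement of circular distance (see also Chang and Newman 2018), and Ouyang et al. (2019) obtain $\pi/4$ for a sinusoidal traffic model. Such results give no ratio for the loss when the optimum is small. The second kind includes the Cheeger inequalities of Bandeira et al. (2013) and Lange et al. (2015), which lose a square root, and the recovery theorems of Wang and Singer (2013), which assume random data.

The third kind concerns cycles divided into $c$ steps. For $c=2$ the problem contains Min-UnCut, which Hassin calls the minimum cluster problem. Its best known ratio is $O(\sqrt{\log n})$, due to Agarwal et al. (2005), who build on Arora et al. (2009). For general $c$, the *number* of arcs that miss their preferred offset can be approximated within $O(\log n)$ (Gupta and Talwar 2006) or $O(\sqrt{\log n\log c})$ (Chlamtac et al. 2006). Using these results for losses that measure the size of the miss costs a further factor of order $c$. Linear programs based on cycle inequalities can be written for such losses too, but they have a gap of order $\log n$ already when $c=2$.

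We answer the first question for all finite families of continuous piecewise linear losses with rational data and minimum zero, when translations and weights are allowed. The answer depends only on the zero sets. Equally spaced zeros allow the ratio $O(\sqrt{\log n})$, and a constant ratio on planar networks. Any other zero set of a nonzero loss rules out every ratio unless $\mathrm{NP}=\mathrm{RP}$, even on planar networks. As for the second question, an asymptotically better ratio for any nontrivial family would improve the ratio for Min-UnCut. To our knowledge, the ratio $O(\sqrt{\log n})$ is new even when every loss is a circular distance. The classification is in the spirit of Khanna et al. (2001), who treated Boolean variables.

Section 1 states the results. Section 2 proves the hardness claims, using the duality between offsets and flows in the plane. Section 3 introduces a semidefinite lower bound and proves the smoothing theorem on which the algorithm rests. Sections 4 and 5 give the algorithm, first for losses with one zero and then for losses with several.

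## 1. FORMULATION AND RESULTS

We scale the period to 1, so that potentials and offsets lie in $\mathbb T=\mathbb R/\mathbb Z$. The distance from $t$ to the nearest integer is denoted $\|t\|$. A *loss function* is a continuous piecewise linear function $f:\mathbb T\to\mathbb R$ with $\min f=0$, whose breakpoints and values at the breakpoints are rational. The problem is:

$$\text{Minimize}\quad L(u)=\sum_{e=(i,j)\in A} f_e(u_j-u_i),\qquad u\in\mathbb T^N. \tag{1}$$

Let $L^*$ be the optimal value. The normalization $\min f=0$ means that we count only the loss in excess of what each arc would pay in isolation. A ratio for this excess remains valid when nonnegative constants are added to the losses. The hardness results refer to the normalized problem.

An *$\alpha$-approximation* is a randomized polynomial time algorithm whose output satisfies $\mathbb E L(u)\le\alpha L^*$. Numbers are given in binary. Loops and parallel arcs are allowed, and $n=|N|\ge 2$. Let $h\ge3$ be the least integer such that the underlying undirected graph has no $K_h$ minor. Then $h\le n+1$, and $h\le5$ for planar graphs.

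Let $C_m=\{0,1/m,\dots,(m-1)/m\}$. These are all the finite subgroups of $\mathbb T$. A *coset* is a translate of some $C_m$; in particular, a single point is a coset. A loss function is *regular* if it is identically zero or its zero set is a coset.

For a finite family $\Gamma$ of loss functions, $\mathrm{SYNC}(\Gamma)$ denotes Problem 1 with losses of the form $f_e(\Delta)=w_ef(\Delta-a_e)$. For each arc, the input specifies $f\in\Gamma$, a rational weight $w_e>0$, and a rational shift $a_e$.

**Theorem 1.** *Let $\Gamma$ be a finite family of loss functions.*

*(a) If all members of $\Gamma$ are regular, then $\mathrm{SYNC}(\Gamma)$ has an $O(\sqrt{\log h})$-approximation, with a constant depending only on $\Gamma$. In particular, the ratio is $O(\sqrt{\log n})$ on all graphs and $O(1)$ on planar graphs.*

*(b) Otherwise, deciding whether $L^*=0$ is NP-hard, even on planar graphs with unit weights. Hence no finite ratio is attainable unless $\mathrm{NP}=\mathrm{RP}$.*

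In applications each arc has a loss function of its own. Suppose that each $f_e$ has a single zero $a_e$. Let $\kappa$ be the least number for which there are weights $w_e>0$ with

$$w_e\|\Delta-a_e\|\le f_e(\Delta)\le\kappa\, w_e\|\Delta-a_e\|,\qquad e\in A,\ \Delta\in\mathbb T. \tag{2}$$

It is finite. Both $\kappa$ and the weights can be computed from the values of $f_e$ at its breakpoints and at $a_e+1/2$.

**Theorem 2.** *If every $f_e$ has a single zero, then Problem 1 has an $O(\kappa\sqrt{\log h})$-approximation, with an absolute constant. The algorithm also returns a number $B\le L^*$ such that $\mathbb EL(u)=O(\kappa\sqrt{\log h})\,B$.*

The next theorem limits the room for improvement in both factors.

**Theorem 3.** *(a) If $\Gamma$ contains a nonzero regular function, then an $\alpha$-approximation for $\mathrm{SYNC}(\Gamma)$ yields an $O(\alpha)$-approximation for Min-UnCut on the same graph, with a constant depending on $\Gamma$.*

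*(b) Let $\epsilon>0$ be fixed. Unless $\mathrm{NP}=\mathrm{RP}$, the problem of Theorem 2 has no $O(\kappa^{1-\epsilon})$-approximation on planar graphs.*

A recent preprint (OpenAI 2026) shows that Min-UnCut is NP-hard to approximate within any constant. By part (a), the same then holds on general graphs for every nontrivial regular family. None of our proofs uses that result.

Theorem 2 also covers discrete potentials. A table of losses at the points of $C_c$ can be interpolated linearly, and the following lemma returns us to the grid.

**Lemma 1.** *Suppose that every $f_e$ is linear between consecutive points of $C_c$. Then any $u$ can be rounded to a random $u'\in C_c^N$ with $\mathbb EL(u')=L(u)$.*

**Proof.** Choose real representatives of the potentials, draw $\theta$ uniformly from $[0,1)$, and set $u_i'=\lfloor cu_i+\theta\rfloor/c$. The integer $c(u'_j-u'_i)$ is the floor or the ceiling of $c(u_j-u_i)$, and its mean is $c(u_j-u_i)$. Each loss is linear between the two corresponding offsets. ∎

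For example, each of the 13 traffic tables used by Hassin (1996, Table AI) has a single minimizer. After subtracting the minima and interpolating, they satisfy (2) with $\kappa<14$. His traveling salesman losses vanish on most of the cycle and are not regular.

## 2. COMPLEXITY OF THE PROBLEM

Fix a loss function $f$ that is not regular, and let $Z$ be its zero set. Thus $Z$ is a nonempty finite union of rational points and closed intervals with rational ends. It is neither a coset nor the whole circle.

Call a set *realizable* if it can be obtained from $Z$ by finitely many operations of the forms

$$S+a\ \ (a\text{ rational}),\qquad -S,\qquad S\cap S',\qquad S+S'. \tag{3}$$

Every realizable $S$ has a *gadget*. This is a two-terminal series-parallel network, with translates of $f$ on its arcs, in which given terminal potentials extend to a solution of zero loss exactly when their difference is in $S$. Negation exchanges the terminals, intersection is parallel composition, and addition is series composition. A translation can be passed down through these three operations to the single arcs.

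Let $\mathcal R_m$ be the family of sets $S$ for which $\{\Delta:m\Delta\in S\}$ is realizable. Multiplication by $m$ is a surjective homomorphism of $\mathbb T$, so $\mathcal R_m$ is closed under (3). Moreover, if $S\in\mathcal R_m$ and $S+C_k=S$, then $kS=\{kx:x\in S\}$ belongs to $\mathcal R_{km}$.

**Lemma 2.** *For some $m$, the family $\mathcal R_m$ contains a set $\{0,d\}$, where $d\in\mathbb T$ has finite order $q\ge3$.*

**Proof.** Suppose first that $Z$ is infinite. Let $\ell>0$ be the greatest length of a component of $Z$, and let $P$ be the set of left ends of the components of that length. Put $\eta=\ell/r$, where $r$ is a large integer. We require that $\eta$ be smaller than every gap of $Z$, smaller than $\ell-\ell'$ for every component length $\ell'<\ell$, and smaller than $1/(2|P|)$. A step of size $\eta$ cannot cross a gap, and therefore

$$\bigcap_{t=0}^{r}(Z-t\eta)=P,\qquad \bigcap_{t=0}^{r-1}(Z-t\eta)=P+[0,\eta].$$

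If $P$ is a coset of $C_m$, then $[0,m\eta]\in\mathcal R_m$. By intersecting with translates and taking sums we obtain every interval with rational ends. The intersection of $[0,1/3]$ and $[1/3,1]$ in $\mathbb T$ is $\{0,1/3\}$, as required.

In the remaining cases, either $Z$ or $P$ is a nonempty finite set of rational points that is not a coset. Among all such sets in $\bigcup_m\mathcal R_m$ choose one of least cardinality, say $S\in\mathcal R_m$. It has two properties.

1. No nonzero translation preserves $S$. Otherwise $S+C_k=S$ for some $k>1$, and $kS$ would be a smaller choice.
2. Every nonempty proper subset of $S$ that belongs to $\mathcal R_m$ is a coset.

We claim that all the subsets in the second property are single points. If not, let $H$ be a smallest one with at least two points. After translating $S$, we may assume that $H$ is a subgroup. By the first property, some $x\in S$ satisfies $x+H\not\subseteq S$. The set $S\cap(x+H)$ belongs to $\mathcal R_m$ and is smaller than $H$, so

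$$S\cap(x+H)=\{x\}. \tag{4}$$

Take any $y\in x+H$. Put $b=2x-y\in x+H$ and $S'=S\cap(b-S)$. Since $b-x\in H$, the set $S'$ contains both $x$ and $b-x$. By (4), $S'\cap H=\{b-x\}$. Hence $S'$ is a proper subset of $S$, and so it is a coset of a finite subgroup $H'$ with $H'\cap H=\{0\}$. This subgroup contains $x-(b-x)=y$.

Finite subgroups of $\mathbb T$ that meet only in zero have coprime orders. Thus every $y\in x+H$ has order coprime to $|H|$. The same holds for the difference of two distinct such elements. But that difference is a nonzero element of $H$, a contradiction. The claim follows.

Now take distinct $x,y\in S$. The set $S\cap(x+y-S)$ contains both, so by the claim it equals $S$. If $S$ had a third point $z$, it would therefore contain $x+y-z$. Then $S\cap(S+x-z)$ would contain the two distinct points $x$ and $x+y-z$, and would equal $S$. This contradicts the first property. Hence $S=\{x,y\}$. Since $S$ is not a coset, $d=y-x$ has order at least 3. ∎

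**Proof of Theorem 1(b).** Let $m,d,q$ be given by Lemma 2. We reduce from planar three-dimensional matching. An instance consists of disjoint sets $X,Y,W$ and a set of triples in $X\times Y\times W$ whose incidence graph is planar. The question is whether some of the triples cover every element exactly once. It is NP-complete even when each element lies in at most three triples (Dyer and Frieze 1986). We treat each component of the incidence graph separately and take the disjoint union of the resulting networks. In a component we may assume $|X|=|Y|=|W|$, since otherwise the answer is negative.

Form a plane directed graph $D$ on the triples and elements. Each triple sends one arc to its element of $X$, one to its element of $Y$, and $q-2$ parallel arcs to its element of $W$. The *demand* is 0 at a triple, 1 at an element of $X\cup Y$, and $q-2$ at an element of $W$.

We show that a matching exists if and only if there is a 0–1 flow $\phi$ whose net inflow at every node is congruent to the demand modulo $q$. Given a matching, put a unit on each arc leaving a chosen triple. Conversely, in such a flow the $q$ arcs leaving a triple all carry 0 or all carry 1. Choose the triples of the latter kind. An element of $X\cup Y$ is covered at most three times, and the number of times is 1 modulo $q$, so it is covered once. Every element of $W$ is covered, because $q-2\not\equiv0\pmod q$. As $|X|=|W|$, it too is covered once.

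The demands add up to $q|X|$. Using a spanning tree, we can therefore find an integer flow $\phi^0$, unrestricted in sign and size, that meets the demands modulo $q$. A flow $\phi$ meets them exactly when $(\phi-\phi^0)d$ is a circulation in $D$ with values in $\mathbb T$. The circulations of a connected plane graph are the offset vectors of its directed dual $G$. Thus a matching exists if and only if $G$ has potentials with

$$u_j-u_i\in\{0,d\}-\phi^0_e\,d,\qquad e=(i,j).$$

Substitute $u_i=mu_i'$. Each condition now says that $u'_j-u'_i$ lies in a rational translate of one fixed realizable set. Replacing each arc by the corresponding gadget preserves planarity, and gives a network with $L^*=0$ exactly when a matching exists. ∎

A nonzero regular function with zero set $a+C_m$ satisfies

$$c_1\|m(\Delta-a)\|\le f(\Delta)\le c_2\|m(\Delta-a)\| \tag{5}$$

for some positive constants $c_1,c_2$. This is because $f(\Delta)$ and $\|m(\Delta-a)\|$ are continuous, piecewise linear and nonnegative, and have the same finite zero set.

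**Proof of Theorem 3.** (a) Orient the given graph arbitrarily. Put on each arc, with its given weight, a translate of $f$ for which $ma=1/2$ in (5). With $y=mu$, the loss is within constant factors of $\sum_e w_e\|y_j-y_i-1/2\|$. Lemma 1 rounds $y$ to $\{0,1/2\}^N$ without changing this sum in expectation. On that set, the sum is half the weight of the uncut edges.

(b) For an integer $\kappa\ge2$, let $f$ interpolate the values $1,0,1/\kappa$ at $0,1/3,2/3$. The ratio $f(\Delta)/\|\Delta-1/3\|$ ranges over $[3/\kappa,3]$, so the parameter in (2) is $\kappa$. Put $f$ on every arc of a planar graph. If the graph is 3-colorable, then $L^*\le|A|/\kappa$. For a suitable $\kappa$ polynomial in $|A|$, an $O(\kappa^{1-\epsilon})$-approximation followed by Lemma 1 gives a point of $C_3^N$ with expected loss below $1/2$. With probability at least $1/2$ its loss is below 1, and then it is a proper coloring. Planar 3-colorability is NP-complete (Garey et al. 1976). ∎

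## 3. A LOWER BOUND

In view of (2), we first study the *basic problem*

$$\text{Minimize}\quad\sum_{e=(i,j)\in A}w_e\|u_j-u_i-a_e\|. \tag{6}$$

Components can be solved separately, so we assume in this section and the next that $G$ is connected.

Write $\chi(t)=\exp(2\pi\sqrt{-1}\,t)$ and $\sigma_e=\chi(a_e)$. The inner product on $\mathbb C^n$ is linear in its first argument, and $|\cdot|$ is Euclidean length. Consider the program

$$\text{Minimize}\quad\sum_{e\in A}w_ex_e$$

subject to

$$\begin{aligned}|\langle v_j-\sigma_ev_i,\;v_k\rangle|&\le x_e, && e=(i,j)\in A,\ k\in N,\\ v_i\in\mathbb C^n,\quad |v_i|&=1, && i\in N.\end{aligned} \tag{7}$$

It is a semidefinite program in $x$ and the Gram matrix of the vectors. Let $R$ be its value. Given potentials $u$, fix a unit vector $v$ and put $v_i=\chi(u_i)v$. Then $x_e=2\pi\|u_j-u_i-a_e\|$ is feasible. Hence $R/(2\pi)$ is a lower bound for (6).

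We shall see that unit vectors can be rounded to potentials at an expected cost of at most $w_e|v_j-\sigma_ev_i|$ on arc $e$. However, (7) only bounds this length by $\sqrt{2x_e}$, which is far too large when $x_e$ is small. The following theorem replaces the vectors by others for which the bound is linear in $x_e$.

**Theorem 4.** *There is an absolute constant $K$ with the following property. If $(v,x)$ satisfies (7) and every $x_e$ is positive, then there are unit vectors $y_i\in\mathbb C^n$ such that*

$$|y_j-\sigma_ey_i|\le K\sqrt{\log h}\;x_e,\qquad e=(i,j)\in A.$$

The proof replaces $v_i$ by an average of its projections on the vectors of nearby nodes. By (7), each projection changes slowly along the arcs. The task is to choose the averaging weights so that the average also changes slowly, and we obtain them from a maximum with Gaussian perturbations.

Several ingredients have precedents. Lee and Naor (2005) glue local maps with random weights. Conroy and Filtser (2025) select among the sets of a cover by randomly perturbing the distances to their boundaries. Gaussian smoothing of a maximum is used in online optimization (Abernethy et al. 2014), and a factor $\sqrt{\log n}$ of similar origin appears in the extension theorem of Johnson and Lindenstrauss (1984). We do not use the structure theorem of Arora et al.

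**Proof.** Let $\operatorname{dist}$ be the shortest path distance in the undirected graph with lengths $x_e$. For fixed $k$, the function $i\mapsto|\langle v_i,v_k\rangle|$ equals 1 at $k$. By (7), it changes by at most $x_e$ along $e$. Therefore

$$|\langle v_i,v_k\rangle|\ge1-\operatorname{dist}(i,k). \tag{8}$$

We need a family $\mathcal U$ of nonempty node sets with three properties:

- each set has diameter at most $1/2$ under $\operatorname{dist}$;
- each ball of radius $1/18$ is contained in one of the sets;
- each node belongs to at most $s$ of the sets.

The $n$ balls of radius $1/18$ form such a family with $s=n$, and this suffices for the bound $O(\sqrt{\log n})$. For the bound in terms of $h$ we use Conroy and Filtser (2025, Theorem 5, with $\varepsilon=1$). It states that for every $\delta>0$, a weighted graph with no $K_h$ minor has a family of node sets of diameter at most $\delta$ in the graph's metric, such that each ball of radius $\delta/9$ lies in one of them and each node lies in $O(h^4)$ of them. Thus we may take $s=O(h^4)$.

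For each $U\in\mathcal U$ choose a node $k(U)\in U$, and define for all $i\in N$

$$\psi_U(i)=\min\{1,\;18\operatorname{dist}(i,N\setminus U)\},\qquad P_U(i)=\langle v_i,v_{k(U)}\rangle\,v_{k(U)}.$$

If $U=N$, we take $\psi_U=1$. The function $\psi_U$ vanishes outside $U$, and every node $i$ has a set with $\psi_U(i)=1$. Also $|P_U(i)|\le1$. For each arc $e=(i,j)$, the triangle inequality and (7) give

$$|\psi_U(j)-\psi_U(i)|\le18x_e,\qquad |P_U(j)-\sigma_eP_U(i)|\le x_e. \tag{9}$$

Regard $\mathbb C^n$ as $\mathbb R^{2n}$, with the real inner product $z\cdot z'=\operatorname{Re}\langle z,z'\rangle$. By (8),

$$P_U(i)\cdot v_i=|\langle v_i,v_{k(U)}\rangle|^2\ge\tfrac14,\qquad i\in U. \tag{10}$$

Let $g$ be a standard Gaussian vector in $\mathbb R^{2n}$, and put $\gamma=2\sqrt{\ln(3s)}$. For any collection of at most $2s$ vectors $b_t$ of length at most 1,

$$\mathbb E\max_t\,(g\cdot b_t)^2\le\gamma^2. \tag{11}$$

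Indeed, $\mathbb E\exp((g\cdot b_t)^2/4)\le\sqrt2$, and (11) follows by summing over $t$ and applying Jensen's inequality. Now define

$$\Phi_i(g)=\max\Big\{0,\ \max_{U\ni i}\ \psi_U(i)\big(2\gamma+g\cdot P_U(i)\big)\Big\},\qquad F_i=\mathbb E\,[\Phi_i(g)\,g].$$

We first show that $F_i$ is not short. The function $\Phi_i$ is a maximum of finitely many affine functions, so Gaussian integration by parts gives $F_i=\mathbb E\nabla\Phi_i(g)$. Select a term attaining the maximum, breaking ties in a fixed order. Let $\psi^*(g)$ be its coefficient $\psi_U(i)$, with $\psi^*=0$ for the term 0. For almost every $g$, the gradient of $\Phi_i$ is the gradient of the selected term. By (10),

$$F_i\cdot v_i\ge\tfrac14\,\mathbb E\psi^*.$$

A set with $\psi_U(i)=1$ shows that $\mathbb E\Phi_i\ge2\gamma$. On the other hand,

$$\Phi_i(g)\le2\gamma\,\psi^*(g)+\max_{U\ni i}|g\cdot P_U(i)|,$$

and the last term has mean at most $\gamma$ by (11). Thus $\mathbb E\psi^*\ge1/2$, and

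$$|F_i|\ge\tfrac18. \tag{12}$$

Next fix an arc $e=(i,j)$. Multiplication by $\sigma_e$ is an orthogonal map of $\mathbb R^{2n}$, so it preserves the law of $g$. Hence

$$\sigma_eF_i=\mathbb E\,[\Phi_i(\sigma_e^{-1}g)\,g].$$

Here $\Phi_i(\sigma_e^{-1}g)$ is given by the formula for $\Phi_i(g)$ with $\sigma_eP_U(i)$ in place of $P_U(i)$. Both this maximum and the one defining $\Phi_j(g)$ may be taken over all sets that contain $i$ or $j$, because the added terms are zero. There are at most $2s$ such sets. By (9), the difference $\Psi(g)=\Phi_j(g)-\Phi_i(\sigma_e^{-1}g)$ satisfies

$$|\Psi(g)|\le36\gamma x_e+\max_U|g\cdot b_U|,\qquad b_U=\psi_U(j)P_U(j)-\psi_U(i)\,\sigma_eP_U(i),$$

and $|b_U|\le19x_e$. By (11), $(\mathbb E\Psi^2)^{1/2}\le55\gamma x_e$. For every unit vector $z$, the Cauchy–Schwarz inequality now gives

$$(F_j-\sigma_eF_i)\cdot z=\mathbb E\,[\Psi(g)\,(g\cdot z)]\le55\gamma x_e.$$

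Thus $|F_j-\sigma_eF_i|\le55\gamma x_e$.

Finally, put $y_i=F_i/|F_i|$. For nonzero vectors, $\big|F/|F|-F'/|F'|\big|\le2|F-F'|/|F|$. Together with (12), this yields $|y_j-\sigma_ey_i|\le880\gamma x_e$. Since $\gamma=O(\sqrt{\log h})$, the proof is complete. ∎

## 4. THE ALGORITHM

We round vectors by taking the phase of a random projection, as is customary in complex semidefinite programming (Goemans and Williamson 2004).

**Lemma 3.** *Let $y_i\in\mathbb C^n$ be unit vectors, and let $\xi$ be a standard complex Gaussian vector. Put $u_i=\arg\langle y_i,\xi\rangle/(2\pi)$. Then, for every arc $e=(i,j)$,*

$$\mathbb E\|u_j-u_i-a_e\|\le|y_j-\sigma_ey_i|.$$

**Proof.** Write $y_j=\rho\,\sigma_ey_i+y^\perp$, where $\rho\in\mathbb C$ and $y^\perp$ is orthogonal to $y_i$. Then $|y_j-\sigma_ey_i|^2=|\rho-1|^2+|y^\perp|^2$. The quotient

$$\tau=\frac{\langle y_j,\xi\rangle}{\sigma_e\langle y_i,\xi\rangle}$$

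has the law of $\rho+|y^\perp|\zeta'/\zeta$, where $\zeta,\zeta'$ are independent standard complex Gaussians. Since $\mathbb E|\zeta'|=\sqrt\pi/2$ and $\mathbb E|\zeta|^{-1}=\sqrt\pi$,

$$\mathbb E|\tau-1|\le|\rho-1|+\tfrac\pi2|y^\perp|\le2|y_j-\sigma_ey_i|.$$

Let $t=\|u_j-u_i-a_e\|$. The angle between $\tau$ and 1 is $2\pi t$. If $t\le1/4$, then $|\tau-1|\ge\sin2\pi t\ge4t$. Otherwise $|\tau-1|\ge1\ge2t$. In both cases $t\le|\tau-1|/2$. ∎

Let $Q$ be a common denominator of the shifts $a_e$, and put $B_0=\min_ew_e/Q$.

### Synchronization Algorithm

**Input:** A connected instance of the basic problem (6).

**Output:** Potentials $u$ and a lower bound $B$.

1. Choose a spanning tree, and set $u$ so that every tree arc has zero loss. If the total loss is zero, **return** $u$ and $B:=0$.
2. Solve (7), obtaining $(v,x)$ and the value $R$. Add $B_0/\sum_ew_e$ to every $x_e$.
3. Find unit vectors $y_i\in\mathbb C^n$ that minimize $\max_{e=(i,j)}|y_j-\sigma_ey_i|^2/x_e^2$.
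4. Draw $\xi$, and set $u_i:=\arg\langle y_i,\xi\rangle/(2\pi)$ for $i\in N$.
5. **Return** $u$ and $B:=\max\{R/(2\pi),B_0\}$.

**Proof of Theorem 2.** Consider first the basic problem. If the algorithm passes Step 1, then the signed sum of the shifts around some cycle is not an integer. Its distance from the integers is at least $1/Q$. The signed sum of the offsets around the cycle is zero in $\mathbb T$, so every solution costs at least $B_0$. Hence $B$ is a lower bound.

After Step 2 the lengths are positive, they satisfy (7), and $\sum_ew_ex_e=R+B_0\le(2\pi+1)B$. By Theorem 4 and Lemma 3, the expected cost of the output is at most

$$\sum_ew_e|y_j-\sigma_ey_i|\le(2\pi+1)K\sqrt{\log h}\;B.$$

For general losses with single zeros, run the algorithm with the weights and shifts of (2). The left inequality in (2) shows that $B\le L^*$. The right inequality multiplies the bound on the expected loss by $\kappa$.

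It remains to check the running time. After eliminating $x$ in Step 2, Steps 2 and 3 both minimize a convex function over the positive semidefinite Hermitian matrices with unit diagonal. The Lipschitz constants are at most $2^{\mathrm{poly}}$, where poly is a polynomial in the input length. The ellipsoid method therefore solves both programs in polynomial time to any additive accuracy $2^{-\mathrm{poly}}$ (Grötschel et al. 1988). Also $B_0\ge2^{-\mathrm{poly}}$. Thus polynomially many bits for the $\sigma_e$, the vectors and the Gaussian sample make the errors in $R$ and in the expected cost a small fraction of $B_0$. We subtract the error bound from $R$ before reporting $B$. This affects only the absolute constant. ∎

### Comments

The cover and the functions $\Phi_i$ occur only in the analysis. The algorithm does not need to know $h$, and it is the same on planar and on general networks.

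For losses tabulated at $c$ points, Lemma 1 gives a solution on the grid with the same guarantee. The ratio depends on the tables only through $\kappa$.

The output can serve as the initial solution of Hassin's negative cut algorithm. That algorithm never increases the loss, so the guarantee holds whenever it is stopped.

## 5. LOSSES WITH SEVERAL ZEROS

We now complete the classification. Let all members of $\Gamma$ be regular, and delete the arcs whose loss is identically zero. By (5), up to constant factors depending on $\Gamma$, the objective has the form

$$J(u)=\sum_{e=(i,j)}w_e\|m_e(u_j-u_i-a_e)\|,$$

where all $m_e$ divide a number $M$ that depends only on $\Gamma$. Let $J^*$ be its minimum. The case $M=1$ is the basic problem, so assume $M>1$.

One could compute $Mu$ first and then solve a second problem to choose among its preimages, but the two ratios would multiply. Instead we solve several basic problems independently and reconcile their solutions, so that the costs add. For each divisor $k$ of $M$, let

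$$J_k(y)=\sum_{e=(i,j):\ m_e\mid k}w_e\|y_j-y_i-ka_e\|,\qquad y\in\mathbb T^N.$$

This is a basic problem on a subgraph of $G$.

**Lemma 4.** *Suppose that $p\ge2$ and $kp$ divides $M$. Given $y,z\in\mathbb T^N$, we can compute a random $z'\in\mathbb T^N$ with $pz'=z$ and*

$$\mathbb EJ_k(z')\le3J_k(y)+J_{kp}(z).$$

**Proof.** Put $\delta_i=z_i-py_i$. For every arc $e=(i,j)$,

$$\|\delta_j-\delta_i\|\le\|z_j-z_i-kpa_e\|+p\,\|y_j-y_i-ka_e\|.$$

Draw $\theta$ uniformly from $[0,1)$, and let $r_i$ be the real representative of $\delta_i$ in $[\theta,\theta+1)$. With $t=\|\delta_j-\delta_i\|$, we have $\mathbb E|r_j-r_i|=2t(1-t)\le2t$. Set $z_i'=y_i+r_i/p$, so that $pz'=z$. Every arc of $J_k$ also occurs in $J_{kp}$, and therefore

$$\mathbb EJ_k(z')\le J_k(y)+\frac2p\big(J_{kp}(z)+pJ_k(y)\big)\le3J_k(y)+J_{kp}(z).\qquad∎$$

**Proof of Theorem 1(a).** If $m_e$ divides $k$, then $\|kt\|\le(k/m_e)\|m_et\|$ for all $t$. Hence $J_k(ku)\le MJ(u)$ for every $u$. Apply Theorem 2 to each $J_k$, obtaining a solution $y^k$. The sum $\Lambda=\sum_{k\mid M}J_k(y^k)$ satisfies

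$$\mathbb E\Lambda=O(M^2\sqrt{\log h})\,J^*. \tag{13}$$

From now on we condition on these solutions.

For each prime $p$ dividing $M$, let $p^{\nu(p)}$ be the largest power of $p$ that divides $M$. Put $z^{p,0}=y^M$. For $t=1,\dots,\nu(p)$, obtain $z^{p,t}$ from Lemma 4 with $k=M/p^t$, $y=y^k$ and $z=z^{p,t-1}$. Each divisor is used at most once along this sequence, so

$$p\,z^{p,t}=z^{p,t-1}\quad(t\ge1),\qquad \mathbb EJ_{M/p^t}(z^{p,t})\le3\Lambda\quad(t\ge0). \tag{14}$$

We next find a single vector $u$ such that

$$(M/p^t)\,u=z^{p,t}\qquad\text{for all }p\text{ and all }0\le t\le\nu(p). \tag{15}$$

Fix a node $i$, and choose $u_i^0$ with $Mu_i^0=y_i^M$. By (14), the element $z_i^{p,\nu(p)}-(M/p^{\nu(p)})u_i^0$ becomes zero when multiplied by $p^{\nu(p)}$. It therefore equals $b_p/p^{\nu(p)}$ for an integer $b_p$. The Chinese remainder theorem gives an integer $b$ congruent to $b_p$ modulo $p^{\nu(p)}$ for every $p$. Then $u_i=u_i^0+b/M$ satisfies (15) for $t=\nu(p)$, and by (14) also for smaller $t$.

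Consider an arc $e=(i,j)$, and put $\epsilon_e=u_j-u_i-a_e$. For each prime $p$ dividing $M$, let $p^{t(p)}$ be the largest power of $p$ that divides $M/m_e$, and let $k_p=M/p^{t(p)}$. The greatest common divisor of the numbers $k_p$ is $m_e$. Thus $m_e=\sum_p\lambda_pk_p$, with integers $\lambda_p$ bounded in terms of $M$, and

$$w_e\|m_e\epsilon_e\|\le\sum_p|\lambda_p|\,w_e\|k_p\epsilon_e\|.$$

By (15), $w_e\|k_p\epsilon_e\|$ is the term of $e$ in $J_{k_p}(z^{p,t(p)})$. Summing over the arcs and using (14), we find that $\mathbb EJ(u)$ is at most $\Lambda$ times a constant depending on $M$. The theorem now follows from (13). ∎

## 6. SUMMARY

For a finite family of continuous piecewise linear periodic losses, with rational data and minimum zero, the zero sets decide whether network synchronization can be approximated. When the zeros of each nonzero loss are equally spaced, the ratio is $O(\sqrt{\log n})$, the same order as the best known for a cycle of two steps, and on planar networks it is constant. Otherwise even recognizing a planar network with zero loss is NP-hard. For losses with a single zero, the algorithm also supplies a lower bound, of guaranteed quality, against which the result of a local search can be measured.

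The constants in our analysis are large, and we have not tested the algorithm numerically. We leave open whether every regular family has a polynomial approximation scheme on planar networks, and whether the two semidefinite programs can be replaced by network flow computations.
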